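\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{deff}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\begin{frontmatter}
\title{Worst-case backward errors of linearizations of rational matrices with blocks of unequal grades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
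We study how perturbations of a linearization of a square rational matrix $D(\la)+C(\la)A(\la)^{-1}B(\la)$ translate into backward errors on its data. Here $A,C$ have grade $n$ and $B,D$ have grade $m\geq n$, in the monomial basis, and both pairs are normalized. Backward errors are normwise and worst case, preserve the grades, and account for the zeros simultaneously. All estimates hold up to factors polynomial in $m$ and in the sizes of $A$ and $D$.

For scalar rational equations with $m\geq n+2$, the companion-type pencil of Pérez and Quintana amplifies small perturbations by an explicit factor $\Gamma$, which is $(1.7916\ldots)^m$ when $m=2n+2$. Rescaling $B$ and $D$ lowers the factor to $\sqrt{\Gamma}$. No pencil of any size does better if it depends holomorphically on the data, with polynomially bounded norm and Lipschitz constant.

If $m\leq n+1$, their pencil is backward stable. If $m\geq n+2$ and $A$ is at least $2\times2$, every bounded Lipschitz construction turns some perturbation of size $\eps$ into a backward error of order at least $\eps^{2/3}$. This exponent is attained when the data may be perturbed before they are linearized.
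\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a square rational matrix and its polynomial system matrix,
\begin{equation}\label{eq:R}
R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la),\qquad
P(\la)=\begin{bmatrix}A(\la)&B(\la)\\-C(\la)&D(\la)\end{bmatrix}.
\end{equation}
If $R$ is regular and the realization is minimal, the finite zeros of $R$ are the roots of $\det P$. They are usually computed by applying the QZ algorithm to a linearization, which returns the exact eigenvalues of a slightly perturbed pencil. One would like these numbers to be the exact zeros of a rational matrix of the same form as $R$, with slightly perturbed coefficients.

Pérez and Quintana \cite{PQ} build linearizations directly from the coefficients in \eqref{eq:R}. Their pencils assign one grade $n$ to $A$ and $C$ and another grade $m$ to $B$ and $D$, so that neither pair has to be padded with zeros. They use these pencils to solve scalar rational equations, and leave the stability of that method for later study.

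For polynomial matrices with a single grade the matter is well understood. After normalization, companion pencils \cite{VDD} and block Kronecker pencils \cite{BKL} are backward stable. Particular companion and comrade \emph{matrices} can be unstable when the coefficients are large \cite{EM,NRV}. For rational matrices, the closest work is that of Dopico, Quintana and Van Dooren \cite{DQV}. They treat state-space realizations, in which $A(\la)=\la I-A_0$ and $B,C$ are constant, and obtain upper bounds that become small after a scaling of the problem. More recently, Pérez \cite{Perez} has bounded coefficientwise backward errors of polynomial eigenproblems, one eigenpair at a time. All these works analyze specific pencils. We know of no earlier lower bound for \eqref{eq:R} that is independent of the construction used.

The aim of this work is to prove such bounds, and to show that rescaled versions of the pencils in \cite{PQ} attain them. We use the monomial basis, normalize both block columns of $P$, and take $n\leq m$. The perturbed data must keep the grades $n$ and $m$. We consider the worst case over the data and over unstructured perturbations of the pencil of norm less than $\eps$, and we ignore factors polynomial in the dimensions of the data. If $m\leq n+1$, the backward error is at most of order $\eps$. For $m\geq n+2$, the answer involves
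\begin{equation}\label{eq:Gamma}
\Gamma:=\max\left\{\frac{\|g\|\,\|x\|}{\|gx\|}\;:\;g,x\in\C[\la]\setminus\{0\},\ \deg g\leq n,\ \deg x\leq m-n-2\right\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm of the coefficients. This number grows exponentially with $m$ if $n/m$ stays away from $0$ and $1$.

For scalar equations, Theorem \ref{thm:scalar} shows that the companion-type pencil of \cite{PQ} has backward error $\min\{1,\Gamma\eps\}$, where errors are capped at $1$. Multiplying $B$ and $D$ by $\Gamma^{-1/2}$ improves this to $\min\{1,\sqrt\Gamma\eps\}$. No further improvement is possible with a pencil that depends holomorphically on the data and has moderate norm and Lipschitz constant. The pencil may have any size and sparsity pattern, and it only has to be a linearization in the disc $|\la|<2$. Pencils whose entries are affine in the coefficients are a special case.

Theorem \ref{thm:lower} drops holomorphy and also allows the data to be perturbed before the pencil is formed. The optimal backward error in that setting is $\min\{\eps^{2/3},\sqrt\Gamma\eps\}$ if $A$ is scalar, and $\eps^{2/3}$ otherwise. The latter holds already for $n=1$ and $m=3$.

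Both lower bounds come from a contour integral $\Phi(h)$ of a polynomial $h$ against the resolvent of the pencil. For suitable data, backward stability forces $\Phi(h)$ to be small, while Lipschitz dependence on the data forces $\Phi(h^2)$ to be large. These requirements conflict, because $\Phi(h^2)=\Phi(h)X\Phi(h)$ for every regular pencil $\la X+Y$.

Section \ref{sec:prelim} fixes the definitions. Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and lower bounds for rational matrices. Section \ref{sec:example} gives an explicit example in which a change of $10^{-16}$ in one entry of the pencil causes a backward error above $0.07$. Scalar equations are treated in Section \ref{sec:scalar}, and Section \ref{sec:conclusion} lists some open questions. Two longer proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomial system matrices}

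All matrices are complex. For a polynomial matrix $Q$, we write $\|Q\|$ for the Euclidean norm of the list of all its scalar coefficients. For a pencil we also use $\|\la X+Y\|_2:=\max\{\|X\|_2,\|Y\|_2\}$.

Fix grades $1\leq n\leq m$ and sizes $p,q\geq1$, and put $k:=m-n-2$. Let $\cP$ be the space of matrices $P=\begin{bmatrix}P_1&P_2\end{bmatrix}$ as in \eqref{eq:R}, where $A$ is $p\times p$, $D$ is $q\times q$, $\deg P_1\leq n$ and $\deg P_2\leq m$. The case $n>m$ reduces to this one by exchanging the block columns. The normalized data form the open set
\[
\cD:=\{P\in\cP:\ 1/2<\|P_i\|<2\text{ for }i=1,2\}.
\]

Let $\omega:=m+p+q$. We write $x\lesssim y$ if $x\leq\omega^c y$ for an absolute constant $c$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The symbol $O(y)$ denotes a quantity of norm $\lesssim y$. The hypothesis $x\ll1$ means that $x\leq\omega^{-c}$ for a sufficiently large absolute constant $c$.

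\subsection{Linearization formulas and their backward errors}

Let $\Omega:=\{|\la|<2\}$. For square polynomial matrices, we write $Q\sim Q'$ if $\det Q$ and $\det Q'$ have the same zeros in $\Omega$, with multiplicities. An identically zero determinant matches only another such determinant.

\begin{deff}[Linearization formula]\label{def:formula}
A formula with constant $\beta\geq1$ is a map $P\mapsto\cL_P$ from $\cD$ to the square pencils of some fixed size such that
\begin{itemize}
\item[\rm(a)] $\cL_P\sim P$ for all $P$ in a dense subset of $\cD$, and
\item[\rm(b)] $\|\cL_P\|_2\leq\beta$ and $\|\cL_P-\cL_{P'}\|_2\leq\beta\|P-P'\|$ for all $P,P'\in\cD$.
\end{itemize}
It is holomorphic if the coefficients of $\cL_P$ are holomorphic functions of those of $P$.
\end{deff}

Condition (a) holds whenever $\cL_P$ is a linearization of $R$ in $\Omega$, in the sense used in \cite{PQ}, for all minimal $P$. By Hurwitz's theorem, every formula satisfies
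\begin{equation}\label{eq:exact}
\cL_P\sim P\qquad\text{whenever }\det P\not\equiv0\text{ and }\det\cL_P\not\equiv0.
\end{equation}

\begin{deff}[Backward errors]\label{def:error}
For $P\in\cD$ and a pencil $L$, let $\eta(P,L)$ be the smaller of $1$ and $\inf\{\|\wt P-P\|:\wt P\in\cP,\ \wt P\sim L\}$. For a formula $\cL$ and $0<\eps\leq1$, put
\[
\eta_\eps(P):=\sup_{\|E\|<\eps}\eta(P,\cL_P+E),
\]
where $E$ ranges over pencils, and
\[
\cE(\cL,\eps):=\sup_{P\in\cD}\eta_\eps(P),\qquad
\cE^\circ(\cL,\eps):=\sup_{P\in\cD}\,\inf_{P'\in\cD}\big(\|P'-P\|+\eta_\eps(P')\big).
\]
\end{deff}

In $\cE^\circ$ the input $P$ may first be replaced by any $P'$, and the replacement is charged to the error. Clearly $\cE^\circ\leq\cE$. Looking only at $\Omega$ makes the lower bounds stronger, and it lets us include pencils with spurious infinite eigenvalues. Our upper bounds will match the determinants on all of $\C$.

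\begin{rem}\label{rem:dense}\rm
The function $\eta(\cdot,L)$ is $1$-Lipschitz and $\cL$ is continuous, so $\eta_\eps$ is lower semicontinuous. The infimum in $\cE^\circ$ is a $1$-Lipschitz function of $P$. Hence both suprema are unchanged if $P$ is restricted to a dense subset of $\cD$. In particular, all our lower bounds hold for data that satisfy the minimality conditions of \cite{PQ} in $\C$ and at infinity.
\end{rem}

We next recall the companion-type pencil of \cite{PQ}. Let $\Lambda_d:=[1,\la,\ldots,\la^{d-1}]^T$, and let $L_d$ be the $(d-1)\times d$ pencil that maps $(\xi_0,\ldots,\xi_{d-1})$ to $(\la\xi_r-\xi_{r+1})_{r=0}^{d-2}$. Put $d_1:=n$, $d_2:=m$ and
\[
K_1:=L_n\otimes I_p,\quad N_1:=\Lambda_n\otimes I_p,\quad K_2:=L_m\otimes I_q,\quad N_2:=\Lambda_m\otimes I_q.
\]
If $P_i=\sum_jP_{i,j}\la^j$, let $M_i:=\begin{bmatrix}P_{i,0}&\cdots&P_{i,d_i-2}&P_{i,d_i-1}+\la P_{i,d_i}\end{bmatrix}$, so that $M_iN_i=P_i$. For $0<\tau\leq1$, define
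\[
\cK^\tau_P:=\begin{bmatrix}M_1&\tau M_2\\K_1&0\\0&K_2\end{bmatrix}.
\]
Up to permutations, this is the pencil of \cite{PQ} for $\tau R=\tau D+CA^{-1}(\tau B)$. With $K:=\diag(K_1,K_2)$, column operations give
\begin{equation}\label{eq:det}
\det\begin{bmatrix}M'\\K\end{bmatrix}=\pm\det\begin{bmatrix}M_1'N_1&M_2'N_2\end{bmatrix}
\end{equation}
for every pencil $M'=\begin{bmatrix}M_1'&M_2'\end{bmatrix}$ with $p+q$ rows. Thus $\cK^\tau$ is a holomorphic formula with constant $3$.

\subsection{Norms of products of polynomials}

For $j,l\geq0$, let $\Gamma(j,l)$ be the maximum of $\|g\|\|x\|/\|gx\|$ over nonzero polynomials with $\deg g\leq j$ and $\deg x\leq l$. Thus $\Gamma=\Gamma(n,k)\geq1$. Define
\[
I(y):=\int_0^y\log\cot\frac{\pi t}{2}\,dt,\qquad 0\leq y\leq1.
\]
Then $I(1/2)=2G/\pi$, where $G$ is Catalan's constant. Boyd \cite{Boyd} showed that $e^{2G/\pi}=1.7916\ldots$ is the sharp exponential rate in this problem when only $j+l$ is prescribed. Lemma \ref{lem:boyd} is the version with both degrees prescribed. We claim no novelty for it, and include a proof because we need the particular extremal polynomials.

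\begin{lem}\label{lem:boyd}
Let $N:=j+l\leq m$. Write $1+\la+\cdots+\la^N=g_{j,l}\,x_{j,l}$, where $g_{j,l}$ is monic and has as its roots the $j$ roots of the left side closest to $1$, with ties broken arbitrarily. Then
\[
\Gamma(j,l)\asymp e^{NI(j/N)}\asymp\|g_{j,l}\|\,\|x_{j,l}\|\asymp\|g_{j,l}\|\,|x_{j,l}(1)|,
\]
where the exponential is $1$ if $N=0$. Moreover, $\Gamma(j,l)\lesssim1$ if $j=1$, and $\Gamma(j,l)\lesssim\Gamma(j-1,l)$ if $j\geq1$.
\end{lem}
\begin{proof}
The proof is given in \ref{app:boyd}.
\end{proof}

\section{Upper bounds for the scaled pencils}\label{sec:upper}

In this section we restore the structure of a perturbed pencil by strict equivalence, following the strategy of \cite{VDD,BKL,DQV}. The difficulty is that $K$ is not generic when $k\geq0$, so its perturbations cannot all be removed by transformations of $K$ alone \cite{EEK}. The remaining ones have to be removed with the rows that contain the data. The cost of doing so is measured by
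\[
\sigma(P_1):=\min\{\|P_1x\|:\ x\in\C[\la]^p,\ \deg x\leq k,\ \|x\|=1\},
\]
with $\sigma:=\infty$ if $k<0$. For $k\geq0$ we have $|\sigma(P_1)-\sigma(P_1')|\leq\sqrt m\,\|P_1-P_1'\|$.

Lemma \ref{lem:sylvester} solves the linear equations that arise. The unknowns $Y,V,Z$ are constant matrices.

\begin{lem}\label{lem:sylvester}
Let $F$ be a pencil of the size of the $(i,j)$ block of $K$.
\begin{itemize}
\item[\rm(a)] If $(i,j)\neq(2,1)$ or $k<0$, then $YK_j-K_iV=F$ has a solution of norm $\lesssim\|F\|$ that is linear in $F$.
\item[\rm(b)] Let $(i,j)=(2,1)$ and $0<s\leq1$, and let $M_1'$ be a pencil of the size of $M_1$ with $\sigma(M_1'N_1)\geq s$. Then $ZM_1'+YK_1-K_2V=F$ has a solution of norm $\lesssim(1+\|M_1'\|)\|F\|/s$ that is continuous in $(M_1',F)$.
\end{itemize}
\end{lem}
\begin{proof}
A pencil $H$ with $HN_j=0$ equals $YK_j$, where $Y$ is the leading coefficient of $H$ without its last block column. So in (a) it suffices to solve $-K_iVN_j=FN_j$. Let $v_{r,t}$ and $f_{r,t}$ be the coefficients of $\la^t$ in block row $r$ of $VN_j$ and $FN_j$. The equations are
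\[
v_{r+1,t}-v_{r,t-1}=f_{r,t}\qquad(0\leq r\leq d_i-2,\ 0\leq t\leq d_j),
\]
where $v_{r,-1}=v_{r,d_j}=0$ and the other $v_{r,t}$ are free. They split into independent chains indexed by $\ell=r-t$. A chain can be solved by partial sums unless it contains both an equation with $t=0$ and one with $t=d_j$. This happens exactly when $0\leq\ell\leq d_i-d_j-2$, and then partial sums still solve it provided that $\sum_tf_{\ell+t,t}=0$. No such chain occurs in (a).

For (b) with $k<0$, take $Z=0$. If $k\geq0$, write $Q:=M_1'N_1=\sum_tQ_t\la^t$, and let $Z_0,\ldots,Z_{m-2}$ be the block rows of $Z$. The solvability conditions for $F-ZM_1'$ are
\[
\sum_{t=0}^nZ_{\ell+t}Q_t=\sum_{t=0}^nf_{\ell+t,t}=:g_\ell\qquad(0\leq\ell\leq k).
\]
They say that $[Z_0\ \cdots\ Z_{m-2}]\,T=[g_0\ \cdots\ g_k]$, where $T$ is the matrix of $x\mapsto Qx$ on vectors of degree at most $k$. This matrix has full column rank and smallest singular value at least $s$. Its pseudoinverse gives a continuous solution with $\|Z\|\lesssim\|F\|/s$, and $V,Y$ are then found as before.
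\end{proof}

Theorem \ref{thm:restore} bounds the backward error for given data and a finite perturbation.

\begin{theo}\label{thm:restore}
There is a number $\theta=\omega^c$, with $c$ absolute, for which the following holds. Let $P\in\cD$ and $0<\tau,s\leq1$. Assume that
\[
\delta:=\theta\,(\tau^{-1}+\tau/s)\,\eps\leq1,
\]
and that $\sigma(P_1')\geq s$ for all $P'\in\cP$ with $\|P'-P\|\leq\delta$. Then, for every pencil $E$ with $\|E\|\leq\eps$, there is $\wt P\in\cP$ with $\|\wt P-P\|\leq\delta$ such that $\det(\cK_P^\tau+E)$ is a nonzero constant multiple of $\det\wt P$.
\end{theo}
\begin{proof}
Put $\mu:=\delta/\theta$. By taking $c$ large we ensure that $\mu\ll1$. Multiply the second block column of $\cK_P^\tau+E$ by $\tau^{-1}$ and its last block row by $\tau$. The result is
\[
\begin{bmatrix}\wh M_1&\wh M_2\\K_1+E_{11}&E_{12}\\E_{21}&K_2+E_{22}\end{bmatrix},
\]
where
\begin{equation}\label{eq:graded}
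\|\wh M_i-M_i\|\lesssim\mu,\qquad\|E_{ij}\|\lesssim\mu,\qquad\|E_{21}\|\lesssim s\mu.
\end{equation}

First, we remove $E_{11}$ and $E_{22}$. The equation $(K_i+E_{ii})(I+V)=(I+Y)K_i$ is equivalent to $YK_i-K_iV=E_{ii}(I+V)$. By Lemma \ref{lem:sylvester}(a) and the contraction principle, it has a solution of norm $\lesssim\mu$. Multiplying the corresponding block column by $I+V$ and block row by $(I+Y)^{-1}$ preserves \eqref{eq:graded}. We may therefore assume that the last two block rows are $K+E_K$, with $E_K=\left[\begin{smallmatrix}0&E_{12}\\E_{21}&0\end{smallmatrix}\right]$.

Second, we remove $E_K$. Let $r\leq1/2$. For a constant matrix $V$ with $\|V\|\leq r$, put
\[
M':=\begin{bmatrix}\wh M_1&\wh M_2\end{bmatrix}(I+V),\qquad P_i':=M_i'N_i,\qquad F:=E_K(I+V).
\]
Then $\|P'-P\|\lesssim\mu+r$ and $\|F\|\lesssim\mu$. Also, $F_{21}=E_{21}(I+V_{11})$ has norm $\lesssim s\mu$. As long as $\|P'-P\|\leq\delta$, we can solve
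\begin{equation}\label{eq:fixed}
\begin{bmatrix}0\\Z\end{bmatrix}M'+YK-KV^+=F.
\end{equation}
Indeed, Lemma \ref{lem:sylvester}(b) solves the $(2,1)$ block and determines $Z$, and part (a) then solves the other three blocks. The solution is continuous in $V$ and has norm at most $\omega^{c_0}\mu$, where $c_0$ does not depend on $r$ or $c$. Take $r:=\omega^{c_0}\mu$, and then take $c$ so large that $r\leq1/2$ and $\|P'-P\|\leq\delta$.

By Brouwer's theorem, the map $V\mapsto V^+$ has a fixed point. At that point \eqref{eq:fixed} reads
\[
(K+E_K)(I+V)=\begin{bmatrix}0\\Z\end{bmatrix}M'+(I+Y)K.
\]
Since $I+V$ and $I+Y$ are invertible, the perturbed pencil is strictly equivalent to $\left[\begin{smallmatrix}M'\\K\end{smallmatrix}\right]$. By \eqref{eq:det}, we can take $\wt P=P'$.
\end{proof}

In particular, $\cK^1_P$ is backward stable whenever $\sigma(P_1)\gtrsim1$. Theorem \ref{thm:upper} gives bounds that are uniform in $P$. Its last part trades a perturbation of the data for better conditioning, as in \cite{Davies}, by means of a standard estimate from smoothed analysis; compare \cite{SST}.

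\begin{theo}\label{thm:upper}
Let $0<\eps\leq1$.
\begin{itemize}
\item[\rm(a)] If $m\leq n+1$, then $\cE(\cK^1,\eps)\lesssim\eps$.
\item[\rm(b)] If $m\geq n+2$ and $p=1$, then $\cE(\cK^\tau,\eps)\lesssim(\tau^{-1}+\tau\Gamma)\eps$ for $0<\tau\leq1$.
\item[\rm(c)] If $m\geq n+2$, then $\cE^\circ(\cK^\tau,\eps)\lesssim\eps^{2/3}$ for some $\tau\asymp\eps^{1/3}$ that does not depend on the data.
\end{itemize}
\end{theo}
\begin{proof}
Since backward errors are at most $1$, we may assume in each part that the asserted bound is $\ll1$. For (a), apply Theorem \ref{thm:restore} with $\tau=s=1$. For (b), the definition of $\Gamma$, applied to each entry of $P_1'$, gives $\sigma(P_1')\geq\|P_1'\|/\Gamma$. So we can take $s=1/(4\Gamma)$.

For (c), put $s:=(2\theta\sqrt m\,\eps)^{2/3}$, $\tau:=\sqrt s$ and $r:=4p^2\sqrt{2m}\,s$. After a change of norm at most $r$, we may assume that $1/2+r\leq\|P_1\|\leq2-r$. Let $P'$ be obtained by replacing $A$ with $A':=A+\frac r{2p}H$, where $H$ has independent standard complex Gaussian entries. With probability at least $3/4$ we have $\|H\|<2p$, and then $P'\in\cD$.

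Fix an $m$th root of unity $\zeta$ and a column of $A'(\zeta)$. A standard complex Gaussian has density at most $1/\pi$. Hence the distance from this column to the span of the others is at most $r/(2p\sqrt{2mp})$ with probability at most $1/(2mp)$. Some $H$ with $\|H\|<2p$ therefore avoids all $mp$ of these events. The distances are the reciprocals of the row norms of $A'(\zeta)^{-1}$, so $\sigma_{\min}(A'(\zeta))\geq2s$ for every $\zeta$. If $\deg x\leq k$, the discrete Parseval identity gives
\[
\|P_1'x\|^2\geq\frac1m\sum_{\zeta^m=1}\|A'(\zeta)x(\zeta)\|^2\geq4s^2\|x\|^2.
\]
Thus $\sigma\geq s$ within distance $s/\sqrt m$ of $P'$. Theorem \ref{thm:restore} applies at $P'$, with $\delta=2\theta\eps/\sqrt s=s/\sqrt m$. The total error is at most $2r+\delta\lesssim\eps^{2/3}$.
\end{proof}

\section{Lower bounds for arbitrary formulas}\label{sec:lower}

From now on $m\geq n+2$. Put $\Gamma_p:=\Gamma$ if $p=1$, and $\Gamma_p:=\infty$ if $p\geq2$. This section leads to Theorem \ref{thm:lower}, which shows that no formula has a substantially smaller value of $\cE^\circ$ than the best of the pencils $\cK^\tau$.

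\subsection{A family of system matrices}

For every finite $\gamma$ with $1\leq\gamma\leq\Gamma_p$, there are polynomials $a$ and $x$, of degrees $n$ and $k$, such that
\begin{equation}\label{eq:pair}
h:=ax=\la^\nu+\la^{\nu+1}+\cdots+\la^{m-2}\quad(0\leq\nu\leq n),\qquad\|x\|\asymp|x(1)|\asymp\gamma.
\end{equation}
If $p\geq2$, we take $a=\la^n/\gamma$ and $x=\gamma(1+\cdots+\la^k)$. If $p=1$, let $j$ be the least index with $\Gamma(j,k)\geq\gamma$. Since $\Gamma(0,k)=1$, Lemma \ref{lem:boyd} gives $\Gamma(j,k)\asymp\gamma$, and we take $a=\la^{n-j}g_{j,k}/\|g_{j,k}\|$ and $x=\|g_{j,k}\|\,x_{j,k}$.

Let $P_*$ be the system matrix with
\[
A=\diag\Big(a,\frac{\la^n}{\sqrt{p-1}}I_{p-1}\Big),\quad B=e_1e_1^T,\quad C=0,\quad D=\diag\Big(\la^m,\frac{\la^m}{\sqrt{q-1}}I_{q-1}\Big),
\]
where empty blocks are omitted. Its block columns have norms in $[1,\sqrt3]$, so $\cD$ contains the ball of radius $1/4$ about $P_*$. This matrix is not minimal, which is harmless by Remark \ref{rem:dense}.

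Let $\cC$ be the circle $|\la|=1+1/m$, and abbreviate $\frac1{2\pi i}\int_\cC f(\la)\,d\la$ by $\oint f$. A polynomial $f$ of degree at most $2m$ satisfies $\max_\cC|f|\asymp\|f\|$. Summing the geometric series in \eqref{eq:pair} shows that $|h|\geq1/(3m)$ on $\cC$. Hence
\begin{equation}\label{eq:oncircle}
|h|\asymp1\quad\text{and}\quad|1/a|=|x/h|\lesssim\gamma\qquad\text{on }\cC.
\end{equation}
The first row of $P_*^{-1}$ is $(e_1^T-\la^{-m}e_{p+1}^T)/a$, and its other rows are $O(1)$ on $\cC$.

Call a square polynomial matrix $Q$ \emph{admissible} if $\det Q$ has no zeros on $\cC$ and exactly $pn+qm$ zeros inside it. Let $\chi_Q$ be the monic polynomial with these zeros. Admissibility is an open condition, and $\chi_Q$ depends holomorphically on $Q$. The matrix $P_*$ is admissible. We write $\chi_*:=\chi_{P_*}$ and define
\[
\varphi(Q):=\oint h\,\frac{\chi_Q}{\chi_*}.
\]
This number depends only on the zeros of $\det Q$ in $\Omega$. Lemma \ref{lem:data} shows that it is insensitive to the data.

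\begin{lem}\label{lem:data}
Let $P\in\cP$ satisfy $\|P-P_*\|\leq\delta$, where $\gamma\delta\ll1$. Then $P$ is admissible, $\chi_P/\chi_*=1+O(\gamma\delta)$ on $\cC$, and $|\varphi(P)|\lesssim\delta$.
\end{lem}
\begin{proof}
Put $\Delta:=P-P_*$ and $W:=P_*^{-1}\Delta$. On $\cC$, the first row of $W$ is $O(\gamma\delta)$ and the other rows are $O(\delta)$. Expanding in principal minors and using Hadamard's inequality, we get
\[
\rho:=\frac{\det P}{\det P_*}=\det(I+W)=1+\tr W+O(\gamma\delta^2)=1+\frac{\Delta_{11}-\la^{-m}\Delta_{p+1,1}}{a}+O(\delta).
\]
In particular $\rho=1+O(\gamma\delta)$, so $P$ is admissible by Rouché's theorem. As $\deg\det P\leq pn+qm$, we have $\chi_P/\chi_*=\rho/\rho(\infty)$. The maximum principle outside $\cC$ gives $\rho(\infty)=1+O(\gamma\delta)$. Finally,
\[
\oint h\rho=\oint(h+x\Delta_{11})-\oint\la^{-m}x\Delta_{p+1,1}+O(\delta).
\]
The first integral on the right vanishes because its integrand is a polynomial. The second vanishes because $\deg(x\Delta_{p+1,1})\leq k+n=m-2$.
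\end{proof}

\subsection{Sensitivity of the pencil}

Lemma \ref{lem:key} is the central step. It shows that $\varphi$ is sensitive to the entries of the pencil, whichever formula is used.

\begin{lem}\label{lem:key}
Let $\cL$ be a formula with constant $\beta$. Let $P$ be as in Lemma \ref{lem:data}, and assume that $\det\cL_P\not\equiv0$. Put $\Phi(g):=\oint g\,\cL_P^{-1}$ for polynomials $g$, and let $\wh h$ be the polynomial part of $h\chi_P/\chi_*$. Then there is a constant matrix $E$ with $\|E\|=1$ such that
\[
\frac{d}{dt}\varphi(\cL_P+tE)\Big|_{t=0}=\|\Phi(\wh h)\|\gtrsim\frac{\sqrt\gamma}{\beta}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:exact}, $\cL_{P'}$ is admissible and $\chi_{\cL_{P'}}=\chi_{P'}$ for all $P'$ near $P$. Let $\dot\chi$ be the derivative of $\chi_Q$ at an admissible $Q$ in a direction $\dot Q$. Since $\det Q/\chi_Q$ has no zeros on or inside $\cC$, Jacobi's formula gives
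\begin{equation}\label{eq:jacobi}
\oint g\,\frac{\dot\chi}{\chi_Q}=\oint g\,\tr(Q^{-1}\dot Q)\qquad\text{for every polynomial }g.
\end{equation}
Take $Q=\cL_P$ and a constant direction $\dot Q=E$. The functions $h\chi_P/\chi_*-\wh h$ and $\dot\chi/\chi_P$ are strictly proper, with all their poles inside $\cC$, so their product has integral zero. Therefore
\[
\frac{d}{dt}\varphi(\cL_P+tE)\Big|_{t=0}=\oint\frac{h\chi_P}{\chi_*}\,\frac{\dot\chi}{\chi_P}=\oint\wh h\,\frac{\dot\chi}{\chi_P}=\tr\big(\Phi(\wh h)E\big).
\]
A suitable $E$ of norm one makes this equal to $\|\Phi(\wh h)\|$. We bound this norm from below in three steps.

First, write $\cL_P=\la X+Y$. By the Weierstrass canonical form, $\cL_P=S\diag(\la I-J,L_0)T$, where $S,T$ are constant and invertible, the eigenvalues of $J$ lie inside $\cC$, and the pencil $L_0$ is invertible on and inside $\cC$. Then $\Phi(g)=T^{-1}\diag(g(J),0)S^{-1}$, and so
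\begin{equation}\label{eq:mult}
\Phi(g^2)=\Phi(g)X\Phi(g),\qquad\Phi(\la g^2)=-\Phi(g)Y\Phi(g).
\end{equation}

Second, consider the unit direction $\dot P:=-\la e_{p+1}e_1^T\in\cP$. Along some sequence $t\to0$, the quotients $(\cL_{P+t\dot P}-\cL_P)/t$ converge to a pencil $\la\dot X+\dot Y$ with $\|\dot X\|_2,\|\dot Y\|_2\leq\beta$. This direction at $\cL_P$ and the direction $\dot P$ at $P$ produce the same $\dot\chi$. Applying \eqref{eq:jacobi} to both and using \eqref{eq:mult}, we obtain
\begin{equation}\label{eq:square}
\Big|\oint\wh h^2\tr(P^{-1}\dot P)\Big|=\big|\tr\big(\Phi(\la\wh h^2)\dot X+\Phi(\wh h^2)\dot Y\big)\big|\leq2\beta^2\|\Phi(\wh h)\|^2.
\end{equation}

Third, we evaluate the left side. By Lemma \ref{lem:data} and Cauchy's estimates for Laurent coefficients, $\wh h=h+O(\gamma\delta)$ on $\cC$. Also $P^{-1}=(I+W)^{-1}P_*^{-1}=P_*^{-1}+O(\gamma^2\delta)$ there, with $W$ as in the previous proof. Hence $\tr(P^{-1}\dot P)=\la^{1-m}/a+O(\gamma^2\delta)$, and \eqref{eq:oncircle} gives
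\[
\oint\wh h^2\tr(P^{-1}\dot P)=\oint\la^{1-m}hx+O(\gamma^2\delta)=x(1)+O(\gamma^2\delta).
\]
For the last equality, note that the coefficients of $\la^n,\ldots,\la^{m-2}$ in $h$ all equal $1$. So the coefficient of $\la^{m-2}$ in $hx$ is the sum of the coefficients of $x$. Since $|x(1)|\asymp\gamma$ and $\gamma\delta\ll1$, the left side of \eqref{eq:square} is $\gtrsim\gamma$.
\end{proof}

The two lemmas now give the main result of this section.

\begin{theo}[Lipschitz formulas]\label{thm:lower}
Let $m\geq n+2$ and $0<\eps\leq1$. Every formula $\cL$ with constant $\beta$, of any size, satisfies
\[
\cE(\cL,\eps)\geq\cE^\circ(\cL,\eps)\gtrsim\min\big\{(\eps/\beta)^{2/3},\ \sqrt{\Gamma_p}\,\eps/\beta\big\}.
\]
Conversely, $\cE^\circ(\cK^\tau,\eps)\asymp\min\{\eps^{2/3},\sqrt{\Gamma_p}\,\eps\}$ for some $\tau$ that does not depend on the data.
\end{theo}
\begin{proof}
Construct $P_*$ with $\gamma:=\min\{\Gamma_p,(\beta/\eps)^{2/3}\}$. The asserted lower bound is then $\sqrt\gamma\,\eps/\beta$, which is at most $1/\gamma$. Let $\delta>\cE^\circ(\cL,\eps)$. We may assume that $\gamma\delta\ll1$, since otherwise $\delta\gtrsim1/\gamma$.

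There is $P\in\cD$ with $\|P-P_*\|+\eta_\eps(P)<\delta$. Thus every pencil $L$ with $\|L-\cL_P\|<\eps$ satisfies $L\sim\wt P$ for some $\wt P$ within distance $\delta$ of $P_*$. By Lemma \ref{lem:data}, $L$ is admissible and $|\varphi(L)|\lesssim\delta$. In particular $\det\cL_P\not\equiv0$, and we can take $E$ from Lemma \ref{lem:key}. The function $t\mapsto\varphi(\cL_P+tE)$ is holomorphic and $O(\delta)$ in $|t|<\eps$. Cauchy's estimate gives $\sqrt\gamma/\beta\lesssim\delta/\eps$, as required.

The converse follows from Theorem \ref{thm:upper}(c) and, for $p=1$, from Theorem \ref{thm:upper}(b) with $\tau=\Gamma^{-1/2}$.
\end{proof}

\begin{rem}\rm
The loss is caused by the pencil, since rounding the exact zeros is harmless. Suppose that $y^*P(\la_0)=0$ with $\|y\|=1$. Then
\[
P+(\la_0-\la_1)\frac{yy^*P}{\la-\la_0}
\]
belongs to $\cP$ and has determinant $\frac{\la-\la_1}{\la-\la_0}\det P$. It differs from $P$ by $O(|\la_0-\la_1|\,\|P\|)$, because $\Gamma(1,m-1)\lesssim1$. Repeating this for each zero shows that moving all zeros by $\eps\ll1$ costs a backward error $\lesssim\eps$.
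\end{rem}

\begin{rem}\rm
The Lipschitz condition cannot simply be dropped. For $m=n+2$, orthonormalizing the columns of $P_1$ gives $\sigma(P_1)=1$, and hence a stable method by Theorem \ref{thm:restore}. For $p\geq2$ this operation is not Lipschitz on $\cD$. For $p=1$ it is, so it is covered by Theorem \ref{thm:lower}.
\end{rem}

\section{An illustrative example}\label{sec:example}

Let $p=q=1$ and $P=\left[\begin{smallmatrix}a&1\\0&\la^m\end{smallmatrix}\right]$, with $a\neq0$. Let $b_r$ be the coordinate vector corresponding to row $r$ of the block $K_2$ of $\cK^1_P$, where $0\leq r\leq m-2$. Consider the solution of $\cK_P^1\left[\begin{smallmatrix}y\\\xi\end{smallmatrix}\right]=b_r$. The second row gives $\xi_{m-1}=0$, and the rows of $K_2$ then give $\xi_0=\la^{-r-1}$. The remaining rows give $y=\Lambda_ny_0$ and $ay_0+\xi_0=0$. Thus
\begin{equation}\label{eq:entry}
e_1^T(\cK_P^1)^{-1}b_r=-\frac{\la^{-r-1}}a,\qquad\det(\cK^1_P+t\,b_re_1^T)=\pm(\la^ma-t\la^{m-1-r}).
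\end{equation}

Now take $n=60$, $m=122$, $r=30$, $t=10^{-16}$, and
\[
a=\binom{120}{60}^{-1/2}(1-\la)^{60},\qquad x=\binom{120}{60}^{-1/2}(1+\la)^{60}.
\]
Then $\|a\|=\|x\|=1$ and $\|ax\|=\binom{120}{60}^{-1/2}<3.3\cdot10^{-18}$. The perturbed determinant is $\pm f$, where $f=\la^{122}a-t\la^{91}$. By Rouché's theorem, all $182$ roots of $f$ lie in $\Omega$. The coefficient of $\la^{30}$ in $x$ exceeds $0.38$, so the coefficient of $\la^{121}$ in $xf$ has modulus greater than $0.36\,\|xf\|$.

Suppose that $\wt P=\left[\begin{smallmatrix}\wt a&\wt b\\-\wt c&\wt d\end{smallmatrix}\right]\in\cP$ has the same roots as $f$, and let $\delta:=\|\wt P-P\|$. We have
\begin{equation}\label{eq:gap}
x\det\wt P=(\la^mx\wt a+x\wt c)+e,\qquad e:=x\wt a\,(\wt d-\la^m)+x\wt c\,(\wt b-1).
\end{equation}
Since $\deg(x\wt c)\leq m-2$, the two terms in parentheses are orthogonal, and neither contains $\la^{m-1}$. Let $S$ be the norm of their sum. Every coefficient of $e$ has modulus at most $S\delta$, and $\|e\|\leq\sqrt{123}\,S\delta$. Hence $\delta\geq0.36\,(1-\sqrt{123}\,\delta)$, which gives $\delta>0.07$.

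So a change of $10^{-16}$ in one entry of this pencil produces eigenvalues that no data within distance $0.07$ can explain.

\section{Application to scalar rational equations}\label{sec:scalar}

For $p=q=1$, the equation $\det P=0$ is the result of clearing denominators in
\[
\frac{c(\la)}{a(\la)}+\frac{d(\la)}{b(\la)}=0,\qquad\deg a,\deg c\leq n,\quad\deg b,\deg d\leq m.
\]
Up to a sign and the choice of bases, this is the problem of \cite[Section 7]{PQ}. Theorem \ref{thm:lower} gives the amplification $\sqrt\Gamma/\beta$ only for $\eps/\beta\leq\Gamma^{-3/2}$, because Lemma \ref{lem:data} needs $\gamma\delta\ll1$. Proposition \ref{prop:full} removes this restriction for holomorphic formulas applied to the given data.

\begin{prop}\label{prop:full}
Let $p=q=1$ and $m\geq n+2$, and construct $P_*$ and $h$ with $\gamma=\Gamma$. If $\cL$ is a holomorphic formula and $\cE(\cL,\eps)<\delta\ll1$, then $\cL_{P_*}$ is admissible and
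\[
\eps\,\Big\|\oint h\,\cL_{P_*}^{-1}\Big\|\lesssim\delta.
\]
\end{prop}
\begin{proof}
The proof is given in \ref{app:full}.
\end{proof}

Theorem \ref{thm:scalar} determines how far the scalar method of \cite{PQ} can be improved by holomorphic formulas.

\begin{theo}[Scalar rational equations]\label{thm:scalar}
Let $p=q=1$, $m\geq n+2$ and $0<\eps\leq1$. Then $\Gamma\asymp\exp\big((m-2)I(\frac n{m-2})\big)$, and:
\begin{itemize}
\item[\rm(a)] $\cE(\cK^1,\eps)\asymp\min\{1,\Gamma\eps\}$;
\item[\rm(b)] $\cE(\cK^\tau,\eps)\asymp\min\{1,\sqrt\Gamma\,\eps\}$ for $\tau=\Gamma^{-1/2}$;
\item[\rm(c)] every holomorphic formula $\cL$ with constant $\beta$, of any size, satisfies
\[
\cE(\cL,\eps)\gtrsim\min\{1,\sqrt\Gamma\,\eps/\beta\}.
\]
\end{itemize}
\end{theo}
\begin{proof}
The estimate for $\Gamma$ is Lemma \ref{lem:boyd}, and the upper bounds are Theorem \ref{thm:upper}(b). For the lower bounds we may assume that $\cE\ll1$. Proposition \ref{prop:full} then gives $\cE\gtrsim\eps\|\Phi(h)\|$, where $\Phi$ is formed at $P_*$.

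Lemma \ref{lem:key} with $P=P_*$, for which $\wh h=h$, gives $\|\Phi(h)\|\gtrsim\sqrt\Gamma/\beta$. This proves (c), and hence (b). For $\cK^1$, equation \eqref{eq:entry} shows that $e_1^T\Phi(h)b_r=-\oint\la^{-r-1}x$, with $x$ as in \eqref{eq:pair}. So the coefficients of $-x$ are entries of $\Phi(h)$, and $\|\Phi(h)\|\geq\|x\|\gtrsim\Gamma$. This proves (a).
\end{proof}

For $m=2n+2$, the optimal amplification is $\sqrt\Gamma\asymp e^{Gm/\pi}=(1.3385\ldots)^m$. In the worst case, the unscaled pencil therefore loses about $0.84\,m$ bits and the scaled pencil about $0.42\,m$ bits. No holomorphic formula with $\beta\lesssim1$ saves more than a further multiple of $\log m$ bits.

\section{Conclusions and future work}\label{sec:conclusion}

A difference of two or more between the grades of the block columns limits the backward stability of every bounded Lipschitz linearization formula. Up to polynomial factors, rescaled pencils of Pérez and Quintana are optimal in two settings: among holomorphic formulas for scalar equations, and among all such formulas for square rational matrices when the data may first be perturbed. Both statements concern formulas whose constant $\beta$ is polynomially bounded.

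Our results are worst-case statements about unstructured perturbations. They do not show that a given implementation of the QZ algorithm commits the worst errors, and they do not apply to solvers that preserve the zero blocks of the pencil. Three questions remain open: (i) the exact polynomial factors; (ii) the analogue of $\Gamma$ for other polynomial bases; and (iii) whether Theorem \ref{thm:scalar}(c) holds without holomorphy when $\eps/\beta>\Gamma^{-3/2}$.

\appendix

\section{Proof of Lemma \ref{lem:boyd}}\label{app:boyd}

\begin{proof}
The function $\psi(t):=\log\cot(\pi t/2)$ is decreasing, and $\psi(1-t)=-\psi(t)$. Hence $I(1-y)=I(y)$. Using $\cot y\leq1/y$, we also get
\begin{equation}\label{eq:increment}
N\,|I(y+1/N)-I(y)|\leq NI(1/N)\leq\log(2N)\qquad(0\leq y\leq1-1/N).
\end{equation}
Clearly $\|g_{j,l}\|\,|x_{j,l}(1)|\lesssim\|g_{j,l}\|\|x_{j,l}\|\lesssim\Gamma(j,l)$. We prove two more inequalities, which close this chain.

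First, we show that $\Gamma(j,l)\leq\sqrt{N+1}\,e^{NI(j/N)}$, by a Mahler measure argument in the spirit of \cite{Boyd}. This is trivial if $jl=0$. By symmetry and continuity, assume that $1\leq j\leq l$ and that $g,x$ are monic of degrees $j,l$. Let $|g|$ and $|x|$ attain their maxima on the unit circle at $u$ and $v$. Let $z_1,\ldots,z_N$ be the roots of $gx$, and put $s:=\tan\frac{\pi j}{2N}\leq1$. By Jensen's formula,
\[
\log\big(s^j\|g\|\|x\|\big)\leq\sum_{r=1}^N\log\max\{s|u-z_r|,|v-z_r|\}=\frac1{2\pi}\int_{-\pi}^{\pi}\log\prod_{r=1}^N|\xi-\zeta z_r|\,d\phi,
\]
where $\xi:=su+e^{i\phi}v$ and $\zeta:=s+e^{i\phi}$. The product is at most $\sqrt{N+1}\,\|gx\|\max\{|\xi|,|\zeta|\}^N$.

The function $\ell(\phi):=\log|\zeta|$ is even and decreases on $[0,\pi]$, and $\wt\ell:=\log|\xi|$ is a translate of it. With $\ell_0:=\ell(\pi/2)$, we have $\max\{\ell,\wt\ell\}\leq\ell_0+(\ell-\ell_0)^++(\wt\ell-\ell_0)^+$. So the mean of $\max\{\ell,\wt\ell\}$ is at most
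\[
\frac1\pi\int_{-\pi/2}^{\pi/2}\ell\,d\phi=\frac2\pi\int_0^s\frac{\arctan y}{y}\,dy=\frac jN\log s+I(j/N).
\]
The first equality follows by expanding in powers of $s$, and the second by integrating by parts. The terms $j\log s$ cancel, and the inequality follows.

Second, let $g:=g_{j,l}$ and $x:=x_{j,l}$. We show that $\|g\|\,|x(1)|\gtrsim e^{NI(j/N)}$. Since $g(1)x(1)=N+1$, the left side is $\gtrsim\max\{1,|g(-1)/g(1)|\}$. By \eqref{eq:increment}, this suffices if $l\leq1$. If $l\geq2$, then
\[
\log\Big|\frac{g(-1)}{g(1)}\Big|=\sum_{r=1}^j\psi\Big(\frac{2\lceil r/2\rceil}{N+1}\Big)\geq\sum_{r=1}^j\psi\Big(\frac{r+1}N\Big)\geq NI\Big(\frac{j+2}N\Big)-NI\Big(\frac2N\Big).
\]
By \eqref{eq:increment}, this is at least $NI(j/N)-4\log(2N)$.

The bound for $j=1$ now follows from \eqref{eq:increment}. Finally, splitting a factor of degree at most one off an arbitrary polynomial of degree at most $j$ gives $\Gamma(j,l)\leq\sqrt2\,\Gamma(1,N-1)\,\Gamma(j-1,l)\lesssim\Gamma(j-1,l)$.
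\end{proof}

\section{Proof of Proposition \ref{prop:full}}\label{app:full}

\begin{proof}
We let the data move with the perturbation, so that the perturbed spectrum stays in a region where $\varphi$ is small.

Here $P_*=\left[\begin{smallmatrix}a&1\\0&\la^m\end{smallmatrix}\right]$ and $\|a\|=1$. Let $\alpha$ be the leading coefficient of $a$. Since $\|x\|\asymp\Gamma$, definition \eqref{eq:Gamma} gives
\begin{equation}\label{eq:extremal}
\|g\|\lesssim\|xg\|\qquad\text{whenever }\deg g\leq n.
\end{equation}
Let $z=(u,v)$ range over the pairs of polynomials of degree at most $n$ with $u$ orthogonal to $a$. These pairs form a space of dimension $2n+1$. Let $\mathbb B$ be its open ball of radius $1/4$, and let $\mathbb D:=\{|t|<\eps\}$. Fix a constant matrix $E$ with $\|E\|=1$, and put
\[
P_z:=\begin{bmatrix}a+u&1\\-v&\la^m\end{bmatrix},\qquad L_{z,t}:=\cL_{P_z}+tE\qquad(z\in\mathbb B,\ t\in\mathbb D).
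\]
By hypothesis, $L_{z,t}\sim\wt P$ for some $\wt P\in\cP$ with $\|\wt P-P_z\|<\delta$. Since $\|\det P_z\|\geq1$, we have $\det\wt P\not\equiv0$. Thus $\det L_{z,t}$ is nonzero and has at most $n+m$ zeros in $\Omega$. By \eqref{eq:exact}, $L_{z,0}\sim P_z$. In particular, $\cL_{P_*}$ is admissible.

Let $\mathcal U\subseteq\mathbb B\times\mathbb D$ be the open set on which $L_{z,t}$ is admissible. On it, define
\[
w(z,t):=\alpha\,x\,\chi_{L_{z,t}},\qquad w_*:=w(0,0)=\la^mh.
\]
The polynomial $w(z,t)$ is monic of degree $2m-2$ and depends holomorphically on $(z,t)$. Its coefficient of $\la^{m-1}$ is $\varphi(L_{z,t})$. Let $\Pi$ be the orthogonal projector onto
\[
\mathcal V:=\{x(\la^mu'+v'):\ \deg u'<n,\ \deg v'\leq n\}.
\]
This space has dimension $2n+1$, and none of its elements contains $\la^{m-1}$ or $\la^{2m-2}$. Let $\mathcal Z\subseteq\mathcal U$ be the zero set of $\Psi:=\Pi(w-w_*)$.

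First, we prove that
\begin{equation}\label{eq:apriori}
\|w-w_*\|\lesssim\delta\quad\text{and}\quad\|z\|\leq1/8\qquad\text{on }\mathcal Z.
\end{equation}
Take $(z,t)\in\mathcal Z$ and $\wt P$ as above, with entries named as in \eqref{eq:gap}. Since $\deg\det\wt P\leq n+m$, we have $x\det\wt P=\kappa w$ with $\kappa\neq0$. Write $\wt a=\kappa'a+u'$ with $\deg u'<n$. Identity \eqref{eq:gap} becomes
\[
\kappa w=\kappa'w_*+y+e,\qquad y:=x(\la^mu'+\wt c)\in\mathcal V.
\]
The orthogonality of $\la^mx\wt a$ and $x\wt c$ gives $\|e\|\lesssim\delta\|\kappa'w_*+y\|$. Comparing the coefficients of $\la^{2m-2}$ gives $|\kappa-\kappa'|\leq\|e\|$. Hence $\kappa(w-w_*)=y+e'$, where $\|e'\|\lesssim\|e\|$. Applying $\Pi$, we find that $y=-\Pi e'$, so
\[
\|y\|+|\kappa|\,\|w-w_*\|\lesssim\|e\|.
\]
It follows that $\|e\|\lesssim\delta(|\kappa|+\|e\|)$, and therefore $\|e\|\lesssim\delta|\kappa|$. This proves the first bound in \eqref{eq:apriori}.

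By \eqref{eq:extremal}, we also have $\|u'\|+\|\wt c\|\lesssim\|y\|\lesssim\delta|\kappa|$. As $\wt P$ is within distance $\delta$ of $P_z$,
\[
\|(1-\kappa)a+u\|+\|v\|\lesssim\delta(1+|\kappa|).
\]
Since $u$ is orthogonal to the unit vector $a$, this implies $|\kappa|\leq2$ and then $\|z\|\lesssim\delta$. The second bound follows.

Second, we show that $\mathcal Z$ is closed in $\mathbb B\times\mathbb D$. Let $(z_j,t_j)\in\mathcal Z$ converge to $(z,t)\in\mathbb B\times\mathbb D$. By \eqref{eq:apriori}, a subsequence of the polynomials $\chi_j:=\chi_{L_{z_j,t_j}}$ converges to a monic $\chi$ with $\|\alpha x\chi-w_*\|\lesssim\delta$. By \eqref{eq:oncircle} and Rouché's theorem, all roots of $\chi$ lie inside $\cC$. The zeros of $\det L_{z_j,t_j}$ in $\Omega$ are exactly the roots of $\chi_j$, and $\det L_{z,t}\not\equiv0$. By Hurwitz's theorem, the zeros of $\det L_{z,t}$ in $\Omega$ are the roots of $\chi$. So $(z,t)\in\mathcal U$, and $(z,t)\in\mathcal Z$ by continuity. Together with \eqref{eq:apriori}, this shows that $\mathcal Z\cap\{|t|\leq r\}$ is compact for every $r<\eps$.

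Third, we show that $\mathcal Z$ is a graph over $\mathbb D$. We use three standard facts about holomorphic maps between spaces of equal dimension; see \cite{Chirka}. A compact zero set is finite. The multiplicity of an isolated zero is a positive integer, equal to one exactly when the Jacobian is nonsingular. Finally, under a small perturbation of the map, an isolated zero splits into nearby zeros of the same total multiplicity. With the compactness just proved, these facts show that the total multiplicity of the zeros of $\Psi(\cdot,t)$ is finite and locally constant in $t$. It is therefore constant on $\mathbb D$.

To compute it, let $(z,0)\in\mathcal U$, and let $u_n$ be the coefficient of $\la^n$ in $u$. Then $\det P_z=\la^m(a+u)+v$ has degree $n+m$, and
\begin{equation}\label{eq:slice}
w(z,0)-w_*=x\,\frac{\la^m(\alpha u-u_na)+\alpha v}{\alpha+u_n}\in\mathcal V.
\end{equation}
The numerator is an injective linear function of $z$, because $u$ is orthogonal to $a$. So $z=0$ is the only zero of $\Psi(\cdot,0)$, and it has multiplicity one. Consequently, $\Psi(\cdot,t)$ has exactly one zero $z(t)$ for each $t\in\mathbb D$, and $z(t)$ is holomorphic by the implicit function theorem.

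To finish, put $f(t):=\varphi(L_{z(t),t})$. This function is holomorphic in $\mathbb D$. It is the coefficient of $\la^{m-1}$ in $w-w_*$, so $|f|\lesssim\delta$ by \eqref{eq:apriori}. By \eqref{eq:slice}, $\varphi(L_{z,0})=0$ for all $z$ near $0$. The chain rule and the first part of the proof of Lemma \ref{lem:key} give
\[
f'(0)=\frac d{dt}\varphi(\cL_{P_*}+tE)\Big|_{t=0}=\tr\big(\Phi(h)E\big).
\]
By Cauchy's estimate, $\eps\,|\tr(\Phi(h)E)|\lesssim\delta$. Maximizing over $E$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Boyd} D.~W. Boyd. Two sharp inequalities for the norm of a factor of a polynomial. \emph{Mathematika}, 39:341--349, 1992.

\bibitem{Chirka} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, Dordrecht, 1989.

\bibitem{Davies} E.~B. Davies. Approximate diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 29:1051--1064, 2007.

\bibitem{BKL} F.~M. Dopico, P.~W. Lawrence, J.~Pérez, and P.~Van Dooren. Block Kronecker linearizations of matrix polynomials and their backward errors. \emph{Numer. Math.}, 140:373--426, 2018.

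\bibitem{DQV} F.~M. Dopico, M.~C. Quintana, and P.~Van Dooren. Structural backward stability in rational eigenvalue problems solved via block Kronecker linearizations. \emph{Calcolo}, 60, 2023.

\bibitem{EEK} A.~Edelman, E.~Elmroth, and B.~Kågström. A geometric approach to perturbation theory of matrices and matrix pencils. Part I: Versal deformations. \emph{SIAM J. Matrix Anal. Appl.}, 18:653--692, 1997.

\bibitem{EM} A.~Edelman and H.~Murakami. Polynomial roots from companion matrix eigenvalues. \emph{Math. Comp.}, 64:763--776, 1995.

\bibitem{NRV} V.~Noferini, L.~Robol, and R.~Vandebril. Structured backward errors in linearizations. arXiv:1912.04157, 2019.

\bibitem{Perez} J.~Pérez. Scaled companion linearizations for coefficientwise backward stability. arXiv:2610.20285, 2026.

\bibitem{PQ} J.~Pérez and M.~C. Quintana. Linearizations of rational matrices from general representations. arXiv:2003.02934, 2020.

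\bibitem{SST} A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28:446--476, 2006.

\bibitem{VDD} P.~Van Dooren and P.~Dewilde. The eigenstructure of an arbitrary polynomial matrix: computational aspects. \emph{Linear Algebra Appl.}, 50:545--579, 1983.

\end{thebibliography}

\end{document}
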